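\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\br}{\bar\rho}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp Anti-Concentration Inequalities\\
for Maxima of Martingales with Adapted Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how strongly the maximum of $d$ Brownian motions in a common
filtration can concentrate at time one when their correlations depend on the
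past. If the instantaneous pairwise correlations are at most $\rho\in(0,1)$,
the largest possible probability of an interval of length $\varepsilon$ is, up
to constants depending only on $\rho$,
\[
  1\land\varepsilon(\log d)^{\beta},
  \qquad \beta=\frac{1+\sqrt\rho}{2(1-\sqrt\rho)}.
\]
Thus an inequality of Nazarov's type holds, and its optimal exponent exceeds the
Gaussian value $1/2$. With no bound on the correlations, poly-logarithmic
anti-concentration fails, and the shortest interval on which the maximum can
concentrate has length $d^{-(2+o(1))/\log\log d}$. For $\rho<1$ the upper bound
extends to discrete-time martingales with unit conditional variances and
conditionally sub-exponential increments, with an explicit discretization
error. A H\"older version allows conditional variances that are bounded above
and below. The predictable covariance need not stabilize, and no Gaussian
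approximation is used.
\end{abstract}

\noindent\textbf{Keywords}: Anti-concentration; martingales; co-adapted
couplings; Nazarov's inequality; high-dimensional probability; stochastic
correlation.

\medskip
\noindent\textbf{MSC}: Primary 60E15; Secondary 60G42, 60G44, 60G70.

\tableofcontents

\section{Introduction}

Inference based on a maximum statistic usually rests on two estimates. A
coupling places the statistic near a tractable random variable, and an
anti-concentration inequality shows that this variable rarely falls near the
critical value. The standard tool for the second step is Nazarov's inequality
\citep{nazarov2003,cck2017}. If $X\in\R^d$ is jointly Gaussian with unit
variances and any mean, then
\begin{align}\label{eq:nazarov}
  \sup_{x\in\R}\P\Bigl(x<\max_{i\in[d]}X_i\le x+\varepsilon\Bigr)
  \le\varepsilon\bigl(\sqrt{2\log d}+2\bigr).
\end{align}
For centered Gaussian vectors, \citet{cck2015} gave a dimension-free version
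and \citet{vijaykumar2026} a version that allows degenerate variances. Such
bounds pass to sums of independent vectors through high-dimensional central
limit theorems; see \citet{cckk2026} for sharp rates.

\citet{cmu2025a} asked how much of this depends on joint Gaussianity. They
showed that under an arbitrary copula, Gaussian margins permit a concentration
probability of order $1\land d\varepsilon$. They also showed that, for identical
Gaussian margins, \eqref{eq:nazarov} holds whenever the copula has a convex
diagonal section. Their main application concerns martingale data, which they
reach through a Gaussian mixture approximation.

This leaves open whether the martingale property itself forces
anti-concentration. Gaussian and Gaussian mixture approximations for
high-dimensional martingales \citep{belloni2018,cmu2025b,su2026} are informative
when the predictable covariance is close to a matrix known at time zero. If
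correlations react persistently to the path, as they may in stochastic
correlation models, the terminal law need not be close to a mixture of centered
Gaussians. The closest results we know of that allow such feedback are those of
\citet{gpz2014} and \citet{armstrong2016}. They bound the probability that a
controlled martingale ends near a given point, in fixed dimension.

We study the high-dimensional problem, starting with $d$ Brownian motions in one
filtration. Their terminal margins are exactly Gaussian, so any departure from
\eqref{eq:nazarov} is caused by the copula.

Theorem~\ref{thm:free} in Section~\ref{sec:free} allows arbitrary adapted
correlations. The maximum can then concentrate on an interval of length
$d^{-\theta/\log\log d}$ if $\theta<2$, and cannot if $\theta>2$. This scale is
much longer than the scale $1/d$ allowed by general copulas, but is shorter than
every negative power of $\log d$.

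Section~\ref{sec:gap} contains the main results. Suppose that the pairwise
correlations never exceed $\rho\in(0,1)$. Theorem~\ref{thm:gap} shows that the
worst concentration probability has order $1\land\varepsilon(\log d)^\beta$,
where
\begin{align}\label{eq:beta}
  \beta=\beta(\rho):=\frac{1+\sqrt\rho}{2(1-\sqrt\rho)}.
\end{align}
The upper and lower bounds agree up to constants depending only on $\rho$, for
all $d\ge2$ and $\varepsilon>0$. Theorem~\ref{thm:discrete} extends the upper
bound to non-Gaussian martingales in discrete time, under conditional variance
and tail assumptions.

Section~\ref{sec:application} identifies the dimensions for which a coupling of
given accuracy guarantees a valid test. The proofs are in
Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists some questions
that remain open.

\subsection{Notation}

Let $[d]:=\{1,\dots,d\}$, and let $\land$ and $\lor$ denote minimum and maximum.
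The standard normal density and distribution function are $\phi$ and $\Phi$,
and $\bar\Phi:=1-\Phi$. Indicators are written $\I\{\cdot\}$. For a smooth
function $V$ of several variables, $\|\nabla^rV\|_1$ is the sum of the absolute
values of all its partial derivatives of order $r$, and $\Delta V$ is its
Laplacian. Statements about conditional expectations hold almost surely.

\subsection{Preliminary results}

\begin{definition}\label{def:class}
Let $d\ge2$ and $\rho\in(0,1]$. A continuous process $W=(W_1,\dots,W_d)$ on
$[0,1]$ belongs to $\cW_d(\rho)$ if $W(0)$ is deterministic, the processes
$W_i-W_i(0)$ are standard Brownian motions with respect to a common filtration,
and $\mathrm d\langle W_i,W_j\rangle_t\le\rho\dd t$ for $i\ne j$. Set
\[
  Q_\rho(d,\varepsilon):=\sup_{W\in\cW_d(\rho)}\ \sup_{x\in\R}\
  \P\Bigl(x<\max_{i\in[d]}W_i(1)\le x+\varepsilon\Bigr).
\]
\end{definition}

The correlation constraint is vacuous when $\rho=1$. In that case $W$ is an
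arbitrary co-adapted coupling of Brownian motions \citep[see][]{burdzy2000}.

We use the following standard facts. By L\'evy's characterization, a process that
switches predictably between driving Brownian motions is again a Brownian
motion. By Tanaka's formula and induction on $d$, if $W\in\cW_d(1)$ then
$\max_iW_i$ is the sum of a standard Brownian motion and a continuous
non-decreasing process. For independent standard normal variables
$Z_1,\dots,Z_m$ and $\delta\in(0,1]$,
\begin{align}\label{eq:gaussmax}
  \sqrt{2\log m}-C\le\E\max_{i\in[m]}Z_i\le\sqrt{2\log m},
  \qquad
  \P\Bigl(\max_{i\in[m]}Z_i>\sqrt{2\log(m/\delta)}\Bigr)\le\delta,
\end{align}
where $C$ is an absolute constant.

\section{Anti-concentration inequalities for arbitrary adapted correlations}
\label{sec:free}

We begin without any restriction on the correlations.

\begin{theorem}\label{thm:free}
For $d\ge2$, $a\ge1$ and $\varepsilon,\eta\in(0,1)$,
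\begin{align}\label{eq:free_upper}
  Q_1(d,\varepsilon)\le
  2\varepsilon^{\eta\phi(a)/(2a)}+d\,\varepsilon^{1/2+(1-\eta)a^2/4}.
\end{align}
For fixed $\theta>0$,
\begin{align}\label{eq:threshold}
  \lim_{d\to\infty}Q_1\bigl(d,d^{-\theta/\log\log d}\bigr)=
  \begin{cases}1&\text{if }\theta<2,\\0&\text{if }\theta>2.\end{cases}
\end{align}
For fixed $d\ge2$,
\begin{align}\label{eq:infinitesimal}
  \lim_{\varepsilon\downarrow0}\frac{Q_1(d,\varepsilon)}{\varepsilon}
  =\frac{d}{\sqrt{2\pi}}.
\end{align}
Both limits remain valid if the supremum is restricted to $W(0)=0$.
\end{theorem}

By \eqref{eq:infinitesimal}, no inequality that is linear in $\varepsilon$
improves on the union bound. In this respect adapted dependence is as bad as the
arbitrary dependence of \citet[Theorem~1]{cmu2025a}. The two classes differ for
longer intervals. An arbitrary copula can put a fixed amount of mass on an
interval of length $1/d$, whereas \eqref{eq:free_upper} with $a$ large shows that
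$Q_1(d,d^{-\kappa})$ decays polynomially in $d$ for every $\kappa>0$.

\subsection{Overview of proof strategy}

The following heuristic explains the threshold in \eqref{eq:threshold}. Measure
time by $s=-\log(1-t)$ and distance from the target in units of $\sqrt{1-t}$.
Reaching accuracy $\varepsilon$ takes time $T=2\log(1/\varepsilon)$.

Correlations can be used to push the maximum up, but never down. While it is
held $a$ units below the target, it escapes upward at a rate of roughly
$e^{-a^2/2}$. Concentration therefore requires $a^2\approx2\log T$. A single
coordinate remains at this distance for time $T$ and then hits the target with
probability roughly $e^{-a^2T/8}$. So $\log d\approx(T\log T)/4$ is needed,
which is the stated threshold.

\section{Anti-concentration inequalities under a correlation gap}
\label{sec:gap}

The extremal processes for Theorem~\ref{thm:free} keep many coordinates exactly
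equal and release them when needed. Bounding the correlations away from one
prevents this, and restores a poly-logarithmic inequality.

\begin{theorem}\label{thm:gap}
Let $\rho\in(0,1)$ and let $\beta$ be given by \eqref{eq:beta}. There are
constants $c_\rho,C_\rho>0$ such that, for all $d\ge2$ and $\varepsilon>0$,
\[
  c_\rho\bigl\{1\land\varepsilon(\log d)^\beta\bigr\}
  \le Q_\rho(d,\varepsilon)\le
  C_\rho\bigl\{1\land\varepsilon(\log d)^\beta\bigr\}.
\]
Moreover, there are $W^{(d)}\in\cW_d(\rho)$ with $W^{(d)}(0)=0$, and numbers
$x_d$, such that the sequence
$(\log d)^\beta\bigl(\max_iW_i^{(d)}(1)-x_d\bigr)$ is tight. Their instantaneous
correlation matrices have off-diagonal entries in $\{0,\rho\}$ and smallest
eigenvalue at least $1-\rho$.
\end{theorem}

The exponent $\beta(\rho)$ increases from $1/2$ to infinity as $\rho$ runs over
$(0,1)$. For instance, $\beta(1/9)=1$ and $\beta(1/4)=3/2$. Hence
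\eqref{eq:nazarov} fails by an unbounded factor under every fixed positive
correlation bound, however small. In particular the copula of $W^{(d)}(1)$ is
not diagonally convex for large $d$. The upper bound needs no eigenvalue
condition and allows arbitrary negative correlations.

\subsection{Overview of proof strategy}

We again argue heuristically. Suppose that $e^N$ coordinates lie at distance $y$
below the target, with time $u$ remaining. The correlation gap forces them to
spread out, and their maximum rises by at least about $\sqrt{2(1-\rho)uN}$. To
avoid an overshoot we need
\begin{align}\label{eq:heuristic}
  N\le\frac{y^2}{2(1-\rho)u}.
\end{align}
On the other hand, only a fraction $\exp(-\frac12\int y'(u)^2\dd u)$ of the
coordinates can follow a given path $y(u)$.

The supply of coordinates lasts longest when \eqref{eq:heuristic} is an
equality. Taking $y$ proportional to $u^p$ gives $(1-\rho)p^2=2p-1$, whose
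smaller root is $p=1/(1+\sqrt\rho)$. Then $N\approx u^{2p-1}\log d$, and the
supply runs out when $\sqrt u\approx(\log d)^{-\beta}$. The proofs use two
perturbations of this critical curve, one on each side of it.

\subsection{Martingales in discrete time}

The upper bound does not require Gaussian increments or constant variances.

\begin{theorem}\label{thm:discrete}
Let $d,n\ge2$, $\rho\in(0,1)$, $\gamma\in(0,1]$ and $B\ge1$. Let
$\xi_1,\dots,\xi_n$ be $\R^d$-valued martingale differences for a filtration
$(\cF_t)$. Suppose that, for all $t$ and all $i\neq j$,
\begin{gather*}
  \gamma\le\E[\xi_{t,i}^2\mid\cF_{t-1}]\le1,\qquad
  \E[(\xi_{t,i}-\xi_{t,j})^2\mid\cF_{t-1}]\ge2(1-\rho),\\
  \E[\exp(\|\xi_t\|_\infty/B)\mid\cF_{t-1}]\le2.
\end{gather*}
Let $X:=\mu+n^{-1/2}\sum_{t=1}^n\xi_t$ with $\mu\in\R^d$. Then for $x\in\R$ and
$\varepsilon\ge0$,
\[
  \P\Bigl(x<\max_{i\in[d]}X_i\le x+\varepsilon\Bigr)
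  \le C_\rho\bigl\{(\varepsilon+\delta_n)(\log d)^\beta\bigr\}^{\gamma},
  \qquad
  \delta_n:=\frac{B^3(\log2d)^{3/2}\log2n}{\sqrt n},
\]
where $\beta$ is given by \eqref{eq:beta} and $C_\rho$ depends only on $\rho$.
\end{theorem}

For unit conditional variances we have $\gamma=1$. The second assumption then
says that the conditional correlations are at most $\rho$, and
Theorem~\ref{thm:gap} shows that $\beta$ cannot be lowered. When variances are
adapted, some loss in the power of $\varepsilon$ is unavoidable even in one
dimension \citep{gpz2014,armstrong2016}. We do not claim that the power $\gamma$
or the logarithms in $\delta_n$ are optimal.

\section{Application to high-dimensional statistical inference}
\label{sec:application}

Consider the coupling approach to testing described by
\citet[Section~4]{cmu2025a}. Let $W\in\cW_d(\rho)$, and let $q_\alpha$ be the
$(1-\alpha)$-quantile of $\max_iW_i(1)$, where $\alpha\in(0,1)$. This maximum has
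no atoms, so every statistic $X$ on the same probability space satisfies
\begin{align}\label{eq:size}
  \Bigl|\P\Bigl(\max_{i\in[d]}X_i>q_\alpha\Bigr)-\alpha\Bigr|
  \le\P\bigl(\|X-W(1)\|_\infty>\varepsilon\bigr)+Q_\rho(d,\varepsilon).
\end{align}
Conversely, suppose that $\max_iW_i(1)$ lies in $(x,x+\varepsilon]$ with
probability $\pi>1-\alpha$. Then $q_\alpha\le x+\varepsilon$, and the statistic
$X_i=W_i(1)+\varepsilon$ leads to rejection with probability at least $\pi$.
These two observations and Theorems~\ref{thm:free} and~\ref{thm:gap} give the
following.

\begin{example}[Admissible dimensions]
Let $d=d_n\to\infty$, and suppose that
$\P(\|X-W(1)\|_\infty>n^{-\kappa})\to0$ for a fixed $\kappa>0$.

For fixed $\rho\in(0,1)$, the size of the test tends to $\alpha$ if
$\log d=o(n^{\kappa/\beta})$. If $n^{\kappa/\beta}=o(\log d)$, there are pairs
$(X,W)$ for which the size tends to one.

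For $\rho=1$, let $\log d\sim b\log n\log\log n$ with $b>0$. The size tends to
$\alpha$ if $b<\kappa/2$. If $b>\kappa/2$, there are pairs for which it tends
to one.
\end{example}

The next example lets the loadings of a martingale factor model change with the
data.

\begin{example}[Factor models with predictable loadings]
Let $\xi_t=L_tg_t+D_te_t$, where $L_t$ and the diagonal matrix $D_t$ are
$\cF_{t-1}$-measurable. Suppose that $(g_t,e_t)$ is $\cF_t$-measurable and has
mean zero and identity covariance given $\cF_{t-1}$. Assume that each
$\xi_{t,i}$ has unit conditional variance, that $D_{t,ii}^2\ge1-\rho$ with
$\rho\in(0,1)$, and that the tail condition of Theorem~\ref{thm:discrete} holds.
That theorem then applies with $\gamma=1$, for any number of factors and any
rule for updating the loadings. Provided $\delta_n(\log d)^\beta\to0$, a
remainder that is $o_\P((\log d)^{-\beta})$ in the maximum norm changes the
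distribution function of $\max_iX_i$ by $o(1)$, uniformly.
\end{example}

\section{Proofs}\label{sec:proofs}

We refer to coordinates as particles when describing constructions.

\subsection{Theorem~\ref{thm:free}}

Write $M:=\max_iW_i(1)$.

\begin{proof}[Proof of \eqref{eq:free_upper}]
Translate so that the interval is $(-\varepsilon,0]$. Set
$T:=2\log(1/\varepsilon)$, $Y_i(s):=e^{s/2}W_i(1-e^{-s})$ and $Y:=\max_iY_i$.
Each $Y_i$ is a diffusion with generator $\cL f(y)=\{f''(y)+yf'(y)\}/2$. The
process $Y$ satisfies the same stochastic equation with an additional
non-decreasing term. Let $\Theta_s:=\int_0^s\I\{Y(r)>-a\}\dd r$. We treat large
and small values of $\Theta_T$ separately.

Define $g(y):=\bar\Phi(y)+\phi(y)/a$ for $y\ge-a$, and $g(y):=g(-a)$ for $y<-a$.
Since $g'(y)=-\phi(y)(1+y/a)$ for $y\ge-a$, the function $g$ is non-increasing,
continuously differentiable and piecewise smooth. Also $\bar\Phi\le g\le2$,
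because $\bar\Phi(a)\le\phi(a)/a$.

We have $\cL\bar\Phi=0$ and $\cL\phi=-\phi/2$. As $\bar\Phi/\phi$ is decreasing,
for $y>-a$,
\[
  -\frac{\cL g(y)}{g(y)}=\frac1{2\{a\bar\Phi(y)/\phi(y)+1\}}
  \ge\frac{\phi(a)}{4a}=:\lambda.
\]
By It\^o's formula, $g(Y(s))e^{\lambda\Theta_s}$ is a supermartingale. Given the
past at $s=T$, the current leader ends at or below zero with probability
$\bar\Phi(Y(T))$. Hence
\begin{align}\label{eq:occ_large}
  \P(M\le0,\ \Theta_T\ge\eta T)
  \le\E\bigl[g(Y(T))\I\{\Theta_T\ge\eta T\}\bigr]\le2e^{-\lambda\eta T}.
\end{align}

Next let $f(y):=e^{-y^2/4}$, so that $\cL f=-(y^2/8+1/4)f$. Then
$f(Y_i(s))\exp\{s/4+\frac18\int_0^sY_i^2\}$ is a non-negative local martingale
whose initial value is at most one. Given the past at $s=T$, the probability
that $W_i(1)\in(-\varepsilon,0]$ is
\[
  \int_0^1\phi(Y_i(T)+z)\dd z\le f(Y_i(T)),
\]
where we used $y^2\le2(y+z)^2+2$. On $\{\Theta_T<\eta T\}$, every $i$ satisfies
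$\int_0^TY_i^2\ge(1-\eta)a^2T$. Therefore
\[
  \P(-\varepsilon<M\le0,\ \Theta_T<\eta T)
  \le d\exp\{-T/4-(1-\eta)a^2T/8\}.
\]
Adding \eqref{eq:occ_large} proves the bound.
\end{proof}

\begin{proof}[Proof of \eqref{eq:threshold}]
Let $L:=\log d$ and $\varepsilon:=\exp(-\theta L/\log L)$. If $\theta>2$, choose
$\eta$ with $\theta(1-\eta)^2>2$ and take $a^2=2(1-\eta)\log L$. Both terms in
\eqref{eq:free_upper} then tend to zero.

Suppose $\theta<2$. Fix $\eta\in(0,1)$ with $\theta(1+\eta)^2<2(1-\eta)^2$. Fix
$r>1$ such that $\sigma:=\sqrt{r^2-1}$ satisfies $r-1+\sigma\le\eta$. Put
\[
  n:=\Bigl\lceil\frac{\log(L/\varepsilon)}{\log r}\Bigr\rceil,\quad
  a:=\frac{\sqrt{2\log n}}{1-\eta},\quad b:=(1+\eta)a,\quad
  z:=\frac{(r-1)b}{\sigma},\quad
  G:=\Bigl\lceil\frac{a^2}{\bar\Phi(z)}\Bigr\rceil.
\]
Since $\log G\sim z^2/2$ and $(r-1)/(r+1)\le(\log r)/2$,
\[
  n\log G\le(1+o(1))\frac{\theta(1+\eta)^2}{2(1-\eta)^2}L.
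\]
Thus $G^n\le d$ for large $d$.

\emph{Construction.}
Start all particles at $-a$, and call $G^n$ of them the cluster. Let
$Z_0,\dots,Z_G$ be independent Brownian motions. For $0\le k\le n$, let
$t_k:=1-r^{-2k}$ and $Y_k:=r^k\max_iW_i(t_k)$. On $(t_k,t_{k+1}]$ proceed as
follows.
\begin{itemize}
\item If $Y_k>-a$, all particles follow the increments of $Z_0$.
\item If $Y_k\le-a$, split the cluster into $G$ equal groups, which follow
$Z_1,\dots,Z_G$ respectively. Particles outside the cluster follow $Z_1$. The
highest group at time $t_{k+1}$ becomes the new cluster.
\end{itemize}
After $t_n$, all particles follow $Z_0$. This defines $W\in\cW_d(1)$. At each
$t_k$ the cluster sits at the maximum, so $Y_{k+1}=rY_k+\sigma\zeta_k$.
Conditionally on the past, $\zeta_k$ is standard normal in the first case, and
is the maximum of $G$ independent standard normals in the second.

\emph{Analysis.}
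In a splitting step, the conditional probability of $\zeta_k\notin[z,z+a]$ is at
most
\[
  e^{-G\bar\Phi(z)}+G\bar\Phi(z+a)\le e^{-a^2}+(a^2+1)e^{-a^2/2}=o(1/n).
\]
In any other step, $\zeta_k<-a$ has conditional probability $o(1/n)$. By the
reflection principle,
\begin{align}\label{eq:no_escape}
  \sup_{t_k\le t\le1}\{Z_0(t)-Z_0(t_k)\}\le(1-\eta)ar^{-k}
  \quad\text{for all }0\le k\le n,
\end{align}
except with probability at most $2(n+1)\bar\Phi(\sqrt{2\log n})=o(1)$.

Work outside these exceptional events. A splitting step from $Y_k\in[-b,-a]$
gives $Y_{k+1}\in[-b,-(1-\eta)a]$. Any other step gives
$Y_{k+1}\ge-(r+\sigma)a\ge-b$. The first step is a splitting step, so each
maximal run of other steps starts at or below $-(1-\eta)a$. By
\eqref{eq:no_escape} such a run does not exceed zero. Hence $Y_n\in[-b,0]$.

It follows that, with probability tending to one,
$|M|\le(a+b)r^{-n}\le(a+b)\varepsilon/L<\varepsilon/2$. Adding $a$ to every
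particle gives a process started at zero.
\end{proof}

\begin{proof}[Proof of \eqref{eq:infinitesimal}]
A union bound gives $Q_1(d,\varepsilon)\le d\varepsilon\phi(0)$. For the
converse, fix $a>0$. Let all particles follow one Brownian motion $Z$ from zero
until $\tau:=\inf\{t<1:Z(t)\le-a\sqrt{1-t}\}$, and move independently
afterwards. Put $p(t):=(1-t)^{-1/2}\phi(Z(t)/\sqrt{1-t})$. On $\{\tau<1\}$, the
conditional density of $M$ given the past at $\tau$ is continuous, and equals
$d\Phi(a)^{d-1}p(\tau)$ at zero.

Now $p(t)/\phi(0)$ is the density process of the Brownian bridge from $0$ to
$0$. For this bridge $\tau<1$ almost surely, by the law of the iterated
logarithm at time one. Thus $\E[p(\tau)\I\{\tau<1\}]=\phi(0)$, and Fatou's lemma
gives
\[
  \liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\P(0<M\le\varepsilon)
  \ge d\Phi(a)^{d-1}\phi(0).
\]
Let $a\to\infty$.
\end{proof}

\subsection{Theorem~\ref{thm:gap}}

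From here on, $C$ and $c$ denote positive constants depending only on $\rho$.
Set $\br:=1-\rho$ and $p:=1/(1+\sqrt\rho)\in(1/2,1)$, so that
\[
  2p-1=\frac1{2\beta}=\br p^2.
\]
Fix $q=q(\rho)$ with $\frac12\lor(2p-1)<q<p$. Put $\nu:=p+q-1>0$ and
$\chi:=\br pq/\nu$. Then $\chi>1$, because $q(2p-1)-p\nu=(p-q)(1-p)>0$.

The two perturbed curves are $y_\pm(u):=u^p\pm u^q$. As $u\to\infty$,
\[
  \br\int_1^uy_\pm'(r)^2\dd r=u^{2p-1}\pm(2\chi+o(1))u^\nu.
\]
Taking square roots, we see that whenever
$N(u)=\frac12\int_1^uy_\pm'(r)^2\dd r+o(u^\nu)$,
\begin{align}\label{eq:slack}
  \sqrt{2\br N(u)}=\frac{y_\pm(u)}{\sqrt u}\pm(\chi-1+o(1))u^{q-1/2}.
\end{align}

\begin{proof}[Proof of the upper bound]
We apply Theorem~\ref{thm:discrete}, which is proved independently below. Take
$\xi_t:=\sqrt n\{W(t/n)-W((t-1)/n)\}$ and $\mu:=W(0)$. Each $\xi_{t,i}$ is
conditionally standard normal, and the variance assumptions hold with
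$\gamma=1$. By Jensen's inequality, the conditional mean of
$\exp(\|\xi_t\|_\infty/B)$ is at most $(2e^{1/2}d)^{1/B}$. So the tail assumption
holds with $B$ depending only on $d$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of tightness and of the lower bound]
The construction is an adaptive relative of the hierarchical model of
\citet{derrida1985}. We work on a long time interval and rescale at the end.

\emph{Parameters.}
For $k\ge1$ let
\[
  u_k:=k^{4\beta},\quad y_k:=y_-(u_k),\quad h_k:=u_{k+1}-u_k,\quad
  w_k:=y_{k+1}-y_k,\quad a_k:=\frac{w_k^2}{2h_k}.
\]
We have $1\le h_k\le Cu_k/k$. Since $0<y_-'(u)\le pu^{p-1}\le1$ for $u\ge1$, we
also have $0\le w_k\le h_k$ and
$a_k\le\frac12\int_{u_k}^{u_{k+1}}(y_-')^2\le Ck$. Define
\[
  g_k:=\lceil k^{2+2\beta}e^{\rho a_k}\rceil,\quad
  f_k:=\lceil k^{2+2\beta}e^{\br a_k}\rceil,\quad
  m_1:=1,\quad m_{k+1}:=f_kg_km_k.
\]
Let $\vartheta:=4\beta(q-1/2)>0$, so that $u_k^\nu=k^{1+\vartheta}$. Then
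$\log m_k\le\frac12\int_1^{u_k}(y_-')^2+O(k\log k)$, and the error is
$o(u_k^\nu)$. By \eqref{eq:slack}, for all large $k$,
\begin{align}\label{eq:safe}
  \sqrt{2\br u_{k+1}\log(k^2m_{k+1})}\le y_{k+1}-ck^\vartheta\sqrt{u_k}.
\end{align}
Choose $K$ with $m_K\le d<m_{K+1}$. Then $\log d\le CK^2$, and so
\begin{align}\label{eq:horizon}
  \sqrt{u_K}\ge c(\log d)^\beta.
\end{align}

\emph{Construction.}
Start $d$ particles at $-y_K$ and run them for time $u_K$. Each particle is
driven by $\sqrt{\br}$ times a private Brownian motion plus $\sqrt\rho$ times a
shared one. All driving motions are independent. A particle is either active or
retired, and all retired particles share the same motion $Z_0$. Initially $m_K$
particles are active.

Stage $k$, for $k=K-1,\dots,1$, is the period in which the remaining time falls
from $u_{k+1}$ to $u_k$. If all earlier stages succeeded, it begins with
$m_{k+1}$ active particles in $[-y_{k+1},1-y_{k+1}]$. Divide them into $g_k$
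groups of size $f_km_k$, and give each group its own shared motion for this
stage.

At the end of the stage, select the first group whose shared displacement lies
in $[\rho w_k,\rho w_k+1]$. The stage succeeds if there is such a group and at
least $m_k$ of its members lie in $[-y_k,1-y_k]$. In that case the first $m_k$
of these members stay active and all other particles retire. If the stage fails,
every particle retires. Any particle still active after stage $1$ also retires.

Each particle is a Brownian motion in the filtration of the driving motions. The
instantaneous correlation matrix is $\br$ times the identity plus $\rho$ times a
matrix consisting of blocks of ones. It therefore has the stated properties.

\emph{Stages rarely fail.}
A shared displacement in stage $k$ is centered normal with variance $\rho h_k$.
As $w_k\le h_k$ and $h_k\ge1$, it lies in $[\rho w_k,\rho w_k+1]$ with
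probability at least $ch_k^{-1/2}e^{-\rho a_k}$. Since $h_k^{1/2}\le
Ck^{2\beta}$, a suitable group exists except with probability $e^{-ck^2}$.

Condition on the past and on the shared displacements. A member of the selected
group lands in $[-y_k,1-y_k]$ when its private displacement lies in a specified
unit interval inside $[\br w_k-2,\br w_k+1]$. These events are independent, and
each has probability at least $ch_k^{-1/2}e^{-\br a_k}$. The expected number
that occur is at least $ck^2m_k$. By Chebyshev's inequality, stage $k$ is the
first to fail with probability at most $C/k^2$.

\emph{Retired particles rarely overshoot.}
Consider the particles that retire at the end of stage $k$. We apply
\eqref{eq:gaussmax} three times:
\begin{itemize}
\item to the $g_k$ shared displacements in that stage;
\item to the increment of $Z_0$ over the last $u_k$ units of time;
\item to the private displacements, over the last $u_{k+1}$ units of time, of
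all $m_{k+1}$ particles active at the start of the stage.
\end{itemize}
Except with probability $3/k^2$, every particle under consideration ends at or
below
\[
  1-y_{k+1}+\sqrt{2h_k\log(k^2g_k)}+2\sqrt{u_k\log k}
  +\sqrt{2\br u_{k+1}\log(k^2m_{k+1})}.
\]
The first square root is $O(\sqrt{u_k})$. By \eqref{eq:safe}, the whole
expression is negative for large $k$. The same estimate with $k=K$ covers the
fewer than $m_{K+1}$ particles that are retired from the start, since
$y_{K+1}-y_K=\sqrt{2h_Ka_K}=O(\sqrt{u_K})$.

\emph{Conclusion.}
Fix a large $k_0$ and suppose $K\ge k_0$. With probability at least $1-C/k_0$,
all stages $k\ge k_0$ succeed, and every particle retired by the time that
$u_{k_0}$ remains ends below zero. At that time the other $m_{k_0}$ particles
lie in $[-y_{k_0},1-y_{k_0}]$. Each is a Brownian motion, so there is
$R=R(k_0,\rho)$ such that all of them end in $[-R,R]$, except with probability
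$1/k_0$.

The terminal maximum therefore lies in $[-R,R]$ with probability at least
$1-C/k_0$. Only finitely many $d$ have $K<k_0$, so the terminal maxima form a
tight sequence. Translation by $y_K$, Brownian scaling and \eqref{eq:horizon}
give the tightness claim, with $x_d:=y_K/\sqrt{u_K}$.

In particular, an interval of length $C(\log d)^{-\beta}$ has probability at
least $1/2$. Covering it by intervals of length $\varepsilon$ gives the lower
bound on $Q_\rho$.
\end{proof}

\subsection{Theorem~\ref{thm:discrete}}

Let $\Lambda:=\log2d$ and $\ell:=\sqrt n(\varepsilon+\delta_n)$. Then
\begin{align}\label{eq:ell}
  \ell\ge B^3\Lambda^{3/2}\log2n\ge2B^3.
\end{align}
Let $S_t:=S_0+\xi_1+\dots+\xi_t$ with $S_0$ deterministic. After a translation,
it suffices to bound the probability that $\max_iS_{n,i}$ lies in
$I:=(-\ell,0]$.

The tail assumption gives
$\sum_{r\ge1}\E[\|\xi_t\|_\infty^r\mid\cF_{t-1}]/(r!B^r)\le1$. Hence
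\begin{align}\label{eq:mgf}
  \E[e^{\lambda\xi_{t,i}}\mid\cF_{t-1}]
  \le\exp(\lambda^2/2+B^3|\lambda|^3),\qquad|\lambda|\le1/B.
\end{align}

We need three lemmas. The first treats a single coordinate. It combines a
self-similar supersolution, as in \citet{armstrong2016}, with a recursive
estimate in the style of \citet{bolthausen1982}.

\begin{lemma}\label{lem:marginal}
There is an absolute constant $A\ge1$ such that, for $i\in[d]$, $0\le s<t\le n$,
$x\in\R$ and $b\ge B^3$,
\[
  \P(|S_{t,i}-x|\le b\mid\cF_s)\le A\bigl(b/\sqrt{t-s}\bigr)^\gamma.
\]
\end{lemma}

\begin{proof}
Drop the index $i$. Constants in this proof are absolute. Let $R\ge2$, and let
$A_0\ge1$ be the smallest constant for which the inequality holds for all
$s,t,x$ and all $b\ge RB^3$. It is finite, being at most $\sqrt n$.

Fix such $s,t,x,b$, translate so that $x=0$, and put $N:=t-s$ and
$u_r:=t-r+b^2$. The function $\psi(u,w):=u^{-\gamma/2}e^{-w^2/(2u)}$ satisfies
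$\frac12\sigma^2\partial_w^2\psi\le\partial_u\psi$ for all
$\sigma^2\in[\gamma,1]$. Also, for $u\ge1$ and $u'\in[u,u+1]$,
\[
  |\partial_w^3\psi(u,w)|+|\partial_u^2\psi(u',w)|
  \le Cu^{-(3+\gamma)/2}e^{-|w|/\sqrt u}.
\]
Since $\sqrt{u_r}\ge2B$, Taylor expansion in each variable gives, for
$s<r\le t$,
\[
  \E[\psi(u_r,S_r)\mid\cF_{r-1}]\le\psi(u_{r-1},S_{r-1})
  +CB^3u_r^{-(3+\gamma)/2}e^{-|S_{r-1}|/\sqrt{u_r}}.
\]

We claim that
$\E[e^{-|S_{r-1}|/\sqrt{u_r}}\mid\cF_s]\le CA_0(u_r/N)^{\gamma/2}$. If
$r-1-s\ge N/2$, cover $\R$ by intervals of length $2\sqrt{u_r}$ and use the
definition of $A_0$. Otherwise $u_r\ge N/2$ and the claim is trivial.

Summing over $r$ and using $\sum_ru_r^{-3/2}\le C/b$, we obtain
\[
  \P(|S_t|\le b\mid\cF_s)\le2b^\gamma\E[\psi(b^2,S_t)\mid\cF_s]
  \le(2+CA_0/R)\bigl(b/\sqrt N\bigr)^\gamma.
\]
Thus $A_0\le2+CA_0/R$. For $R$ large this gives $A_0\le4$, and we may take
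$A=4R$.
\end{proof}

The second lemma improves a uniform bound when the process is far from the
target.

\begin{lemma}\label{lem:local}
Let $0\le s\le n-\ell^2$ and $C_0,H\ge1$. Let $(Y_t)_{s\le t\le n}$ be adapted,
with
\begin{align}\label{eq:lower_mgf}
  \E[e^{-\lambda(Y_t-Y_{t-1})}\mid\cF_{t-1}]\le e^{C_0\lambda^2},
  \qquad0\le\lambda\le1/\ell.
\end{align}
Let $E$ be an event on which $Y_n\le C_0\ell$. Suppose that
$\P(E\mid\cF_t)\le H(\ell/\sqrt{n-t})^\gamma$ for $s\le t<n$. Then, with
$C_1:=9e^{2C_0}$,
\[
  \P(E\mid\cF_s)\le C_1H\bigl(\ell/\sqrt{n-s}\bigr)^\gamma
  \exp\bigl(-Y_s/\sqrt{n-s}\bigr).
\]
\end{lemma}

\begin{proof}
We prove the corresponding bound at time $n-u$, by induction over integers
$u\in[\ell^2,n-s]$. If $u\le8\ell^2$, then
\[
  \P(E\mid\cF_{n-u})\le\E[e^{(C_0\ell-Y_n)/\sqrt u}\mid\cF_{n-u}]
  \le e^{2C_0}e^{-Y_{n-u}/\sqrt u}.
\]
This suffices, since $(\ell/\sqrt u)^\gamma\ge1/3$.

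If $u>8\ell^2$, let $u':=\lfloor u/4\rfloor\ge\ell^2$ and
$\kappa:=\sqrt{u'/u}\in[1/3,1/2]$. Combine the assumed bound at time $n-u'$ with
the induction hypothesis, using $1\land z\le z^\kappa$. This gives
\[
  \P(E\mid\cF_{n-u'})
  \le3H(\ell/\sqrt u)^\gamma\sqrt{C_1}\,e^{-Y_{n-u'}/\sqrt u}.
\]
Condition on $\cF_{n-u}$ and apply \eqref{eq:lower_mgf}. The resulting constant
is $3\sqrt{C_1}e^{C_0}=C_1$.
\end{proof}

The third lemma is a martingale form of the Sudakov--Fernique comparison. Its
use of the signs of mixed derivatives is classical; see \citet{chatterjee2005}
and, for random covariances, \citet{npv2014}. The derivative estimates are of
the kind introduced by \citet{bentkus1990}.

\begin{lemma}\label{lem:sudakov}
There is $C_0=C_0(\rho)\ge1$ with the following property. For every non-empty
$J\subseteq[d]$ and $s<n$, there is a martingale $(Y_t)_{s\le t\le n}$
satisfying \eqref{eq:lower_mgf} and
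\[
  Y_n\le\max_{i\in J}S_{n,i}+C_0\ell,\qquad
  Y_s\ge\min_{i\in J}S_{s,i}+\sqrt{n-s}\bigl(\sqrt{2\br\log|J|}-C_0\bigr).
\]
\end{lemma}

\begin{proof}
All indices range over $J$. Let $Z$ be a standard Gaussian vector and
$U(w):=\E\max_i(w_i+Z_i)$. Then
\[
  \partial_iU(w)=\int_\R\phi(z-w_i)\prod_{k\ne i}\Phi(z-w_k)\dd z
\]
is the probability that the maximizing index $i^*$ equals $i$. These derivatives
sum to one, so higher derivatives sum to zero over any one index. The formula
also shows that $\partial_{ij}U\le0$ and $\partial_{ijk}U\ge0$ for distinct
indices. Gaussian integration by parts gives
\[
  \sum_{i\ne j}|\partial_{ij}U|=\Delta U=\E Z_{i^*}\le\sqrt{2\Lambda}.
\]

Take $R:=2\sqrt\Lambda$. The inequality $|z|\phi(z)\le R\phi(z)+R\phi(R)$ gives
$|\partial_{iij}U|\le R|\partial_{ij}U|+R\phi(R)$ for $i\neq j$. By the zero sums
and the sign of $\partial_{ijk}U$,
\[
  \|\nabla^3U\|_1\le6\sum_{i\ne j}|\partial_{iij}U|\le C\Lambda.
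\]
Therefore $V(u,w):=\E\max_i(w_i+\sqrt{\br u}\,Z_i)$ satisfies, with derivatives
taken in $w$,
\begin{align}\label{eq:derivatives}
  \|\nabla^2V\|_1\le C\sqrt{\Lambda/u},\qquad\|\nabla^3V\|_1\le C\Lambda/u.
\end{align}

We have $\partial_uV=\frac12\br\Delta V$ and
$\Delta V(u+r,w)=\E\Delta V(u,w+\sqrt{\br r}Z)$. As
$\E\|Z\|_\infty\le\sqrt{2\Lambda}$, it follows that
\begin{align}\label{eq:time_step}
  V(u+1,w)-V(u,w)\le\tfrac12\br\Delta V(u,w)+C\Lambda^{3/2}/u.
\end{align}
If $\Gamma$ is the conditional covariance of $\xi_t$, then
\begin{align}\label{eq:comparison}
  \sum_{i,j}\Gamma_{ij}\partial_{ij}V
  =\frac12\sum_{i\ne j}|\partial_{ij}V|
  (\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij})\ge\br\Delta V.
\end{align}

Let $u_t:=n-t+\ell^2/\Lambda\ge1$ and $V_t:=V(u_t,S_t)$. Taylor's theorem and
\eqref{eq:derivatives}--\eqref{eq:comparison} give
\[
  \E[V_t-V_{t-1}\mid\cF_{t-1}]\ge-CB^3\Lambda^{3/2}/u_t.
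\]
Define $Y_s:=V_s$ and $Y_t-Y_{t-1}:=V_t-\E[V_t\mid\cF_{t-1}]$. Summing the last
display and using \eqref{eq:ell}, we get $Y_n\le V_n+C\ell$. By
\eqref{eq:gaussmax}, $V_n\le\max_iS_{n,i}+2\ell$, and $V_s$ has the stated lower
bound.

It remains to check \eqref{eq:lower_mgf}. The increment $Y_t-Y_{t-1}$ is the
conditionally centered version of $\zeta:=V(u_t,S_t)-V(u_t,S_{t-1})$. Since
$\nabla V$ is a probability vector, $|\zeta|\le\|\xi_t\|_\infty$. For the same
reason, and by \eqref{eq:derivatives},
\[
  \E[\zeta^2\mid\cF_{t-1}]\le2+CB^4\Lambda/u_t\le C.
\]
For $0\le\lambda\le1/\ell\le1/(2B^3)$, Taylor's theorem now bounds the left side
of \eqref{eq:lower_mgf} by $1+C\lambda^2+CB^3\lambda^3\le e^{C_0\lambda^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Let $D\ge1$ be the smallest constant such that
\begin{align}\label{eq:D}
  \P\Bigl(\max_{i\in J}S_{n,i}\in I\Bigm|\cF_s\Bigr)
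  \le D\biggl(\frac{\ell(\log2|J|)^\beta}{\sqrt{n-s}}\biggr)^\gamma
\end{align}
for every non-empty $J\subseteq[d]$ and every $0\le s<n$. It is finite, and we
must show that $D\le C$. We do so by proving $D\le C+D/2$.

\emph{Step 1: deterministic quantities.}
Write $y:=y_+$. The increments $v_k:=y(k)-y(k-1)$ decrease to zero. Put
\[
  \cE_k:=\sum_{j=1}^k\bigl(v_j^2/2-v_j^3\bigr),\qquad
  m_k:=k^{-2}e^{\cE_{k-1}}.
\]
Since $q>2p-1$, the cubic terms sum to $O(k^{3p-2}+\log k)=o(k^\nu)$. Hence both
$\cE_k$ and $\log m_k$ equal $\frac12\int_1^k(y')^2+o(k^\nu)$. By
\eqref{eq:slack}, for large $k$,
\[
  \sqrt{2\br\log m_k}-y(k)/\sqrt k\ge ck^{q-1/2}.
\]
For large $k$ define
\[
  \omega_k:=\sup_{m\ge m_k}(\log2m)^\beta
  \exp\bigl\{y(k)/\sqrt k-\sqrt{2\br\log m}\bigr\}.
\]
The supremum is eventually attained at $m=m_k$, so the $\omega_k$ are summable.
Let $k_0$ be a large integer, to be chosen depending only on $\rho$, such that
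$v_k\le1$ and $m_k\ge2$ for $k\ge k_0$. Constants denoted by $C'$ may depend on
$k_0$. All other constants do not.

\emph{Step 2: a time grid.}
Fix $J$ and $s$, and let $m:=|J|$. Let $K$ be the least positive integer with
$\cE_K\ge\log m$. Since $\cE_k\sim k^{1/(2\beta)}/(2\br)$, there is $C_2\ge1$
with $\sqrt{2K}\le C_2(\log2m)^\beta$. Set $h:=\lfloor(n-s)/K\rfloor$.

If $h<\ell^2$, then $n-s\le2K\ell^2$, and \eqref{eq:D} holds trivially with
$C_2$ in place of $D$. If $K\le k_0$, then $m\le C'$, and it holds with $C'$ in
place of $D$ by Lemma~\ref{lem:marginal} and a union bound. So assume
$h\ge\ell^2$ and $K>k_0$. Then $h\ge(n-s)/(2K)$, and
\begin{align}\label{eq:pi}
  \pi:=\bigl(\ell/\sqrt h\bigr)^\gamma
  \le C_2\biggl(\frac{\ell(\log2m)^\beta}{\sqrt{n-s}}\biggr)^\gamma.
\end{align}
For $1\le k\le K$ let $t_k:=n-kh\ge s$. The particles above the curve at time
$t_k$ form the set
\[
  J_k:=\{i\in J:S_{t_k,i}>-\sqrt h\,y(k)\}.
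\]

\emph{Step 3: one particle below the curve.}
This step is a first-moment estimate with a barrier, in the spirit of
\citet{bramson1978}. For $i\in J$ and $k_0\le k\le K$, let
\[
  G_{i,k}:=\{S_{n,i}\in I,\ i\notin J_j\text{ for all }k_0\le j\le k\},
  \qquad R_k:=S_{t_k,i}/\sqrt h+y(k).
\]
We claim that
\begin{align}\label{eq:barrier}
  \P(G_{i,k}\mid\cF_{t_k})
  \le C'\pi e^{-\cE_k}e^{v_{k+1}R_k}\I\{R_k\le0\}
  \le C'\pi e^{-\cE_k}.
\end{align}

By \eqref{eq:mgf} and Lemma~\ref{lem:marginal}, we may apply
Lemma~\ref{lem:local} to $Y_t=-S_{t,i}$. This gives
\[
  \P(S_{n,i}\in I\mid\cF_{t_1})\le C\pi\exp\bigl(S_{t_1,i}/\sqrt h\bigr).
\]
Conditioning on $\cF_{t_{k_0}}$ and using \eqref{eq:mgf} yields the bound
$C'\pi e^{R_{k_0}}$. Since $v_{k_0+1}\le1$ and $R_{k_0}\le0$ on $G_{i,k_0}$, the
claim holds for $k=k_0$.

For the induction step write $v:=v_{k+1}$. By \eqref{eq:mgf} and
$\sqrt h\ge B^3$,
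\[
  \E[e^{vR_k}\mid\cF_{t_{k+1}}]
  \le\exp\bigl(vR_{k+1}-v^2+v^2/2+v^3\bigr)
  =e^{\cE_k-\cE_{k+1}}e^{vR_{k+1}}.
\]
On $\{R_{k+1}\le0\}$ we may replace $v$ in the last factor by the smaller number
$v_{k+2}$. This proves \eqref{eq:barrier}, with the same constant for all $k$.

\emph{Step 4: many particles above the curve.}
Fix $k_0\le k\le K$ and a set $J'\subseteq J$ with $|J'|>m_k$. Apply
Lemma~\ref{lem:local} at time $t_k$ to the event
$\{\max_{i\in J'}S_{n,i}\in I\}$ and the martingale from
Lemma~\ref{lem:sudakov}. By \eqref{eq:D} we may take $H=D(\log2|J'|)^\beta$. On
$\{J_k=J'\}$ this martingale satisfies
\[
  Y_{t_k}/\sqrt{kh}\ge-y(k)/\sqrt k+\sqrt{2\br\log|J'|}-C_0.
\]
As $J_k$ is $\cF_{t_k}$-measurable, we conclude that
\begin{align}\label{eq:crowded}
  \P\Bigl(|J_k|>m_k,\ \max_{i\in J_k}S_{n,i}\in I\Bigm|\cF_{t_k}\Bigr)
  \le C_3D\omega_k\pi,
\end{align}
where $C_3$ depends only on $\rho$.

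\emph{Step 5: the last visit above the curve.}
Suppose that $\max_{i\in J}S_{n,i}\in I$, and let $i$ be the first maximizing
index. There are three cases. All probabilities below are conditional on
$\cF_s$.
\begin{itemize}
\item The index $i$ belongs to none of $J_{k_0},\dots,J_K$. By
\eqref{eq:barrier} and a union bound, this has probability at most
$C'\pi me^{-\cE_K}\le C'\pi$.
\item The least $k\ge k_0$ with $i\in J_k$ satisfies $|J_k|\le m_k$. If $k>k_0$,
then $G_{i,k-1}$ occurs. A union bound over $J_k$, conditionally on $\cF_{t_k}$,
gives at most $C'\pi m_ke^{-\cE_{k-1}}=C'\pi/k^2$ for each such $k$. For
$k=k_0$, Lemma~\ref{lem:marginal} gives at most $Am_{k_0}\pi$.
\item The least such $k$ satisfies $|J_k|>m_k$. Since $J_k$ contains $i$, the
event in \eqref{eq:crowded} occurs.
\end{itemize}
Add these bounds, apply \eqref{eq:pi}, and include the two cases set aside in
Step~2. Since $J$ and $s$ were arbitrary,
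\[
  D\le C'+C_2C_3D\sum_{k\ge k_0}\omega_k.
\]
Choose $k_0$ so that $C_2C_3\sum_{k\ge k_0}\omega_k\le1/2$. Then $D\le2C'$,
which depends only on $\rho$. The theorem follows from \eqref{eq:D} with $J=[d]$
and $s=0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For Brownian motions whose adapted correlations are at most $\rho\in(0,1)$, we
determined the worst-case concentration function of the maximum up to constants
depending on $\rho$. Without a correlation bound, we located the threshold for
concentration at $d^{-(2+o(1))/\log\log d}$. Under a correlation gap, the upper
bound also holds in discrete time, given the variance and tail conditions of
Theorem~\ref{thm:discrete}.

Several questions remain. We did not track the dependence of the constants on
$\rho$, so our results do not describe the transition between
Theorems~\ref{thm:free} and~\ref{thm:gap} when $\rho\to1$ with $d$. For
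non-positive correlations, Theorem~\ref{thm:gap} gives the factor
$(\log d)^{1/2+o(1)}$, but our argument does not reach $\sqrt{\log d}$.
Theorem~\ref{thm:free} is proved only in continuous time. Finally, our extremal
correlation matrices have large operator norm, and it would be useful to know
whether bounding that norm restores the exponent $1/2$.

\begin{thebibliography}{99}

\bibitem[Armstrong and Zeitouni(2016)]{armstrong2016}
Armstrong, S.~N. and Zeitouni, O. (2016).
Local asymptotics for controlled martingales.
\emph{Annals of Applied Probability}, 26(3):1467--1494.

\bibitem[Belloni and Oliveira(2018)]{belloni2018}
Belloni, A. and Oliveira, R.~I. (2018).
A high dimensional central limit theorem for martingales, with applications to
context tree models. arXiv:1809.02741.

\bibitem[Bentkus(1990)]{bentkus1990}
Bentkus, V. (1990).
Smooth approximations of the norm and differentiable functions with bounded
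support in Banach space $\ell_\infty^k$.
\emph{Lithuanian Mathematical Journal}, 30(3):223--230.

\bibitem[Bolthausen(1982)]{bolthausen1982}
Bolthausen, E. (1982).
Exact convergence rates in some martingale central limit theorems.
\emph{Annals of Probability}, 10(3):672--688.

\bibitem[Bramson(1978)]{bramson1978}
Bramson, M.~D. (1978).
Maximal displacement of branching Brownian motion.
\emph{Communications on Pure and Applied Mathematics}, 31(5):531--581.

\bibitem[Burdzy and Kendall(2000)]{burdzy2000}
Burdzy, K. and Kendall, W.~S. (2000).
Efficient Markovian couplings: examples and counterexamples.
\emph{Annals of Applied Probability}, 10(2):362--409.

\bibitem[Cattaneo et~al.(2025a)]{cmu2025a}
Cattaneo, M.~D., Masini, R.~P., and Underwood, W.~G. (2025a).
Sharp anti-concentration inequalities for extremum statistics via copulas.
arXiv:2502.07699.

\bibitem[Cattaneo et~al.(2025b)]{cmu2025b}
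Cattaneo, M.~D., Masini, R.~P., and Underwood, W.~G. (2025b).
Yurinskii's coupling for martingales. \emph{Annals of Statistics}.

\bibitem[Chatterjee(2005)]{chatterjee2005}
Chatterjee, S. (2005).
An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

\bibitem[Chernozhukov et~al.(2015)]{cck2015}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2015).
Comparison and anti-concentration bounds for maxima of Gaussian random vectors.
\emph{Probability Theory and Related Fields}, 162:47--70.

\bibitem[Chernozhukov et~al.(2017)]{cck2017}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2017).
Detailed proof of Nazarov's inequality. arXiv:1711.10696.

\bibitem[Chernozhukov et~al.(2026)]{cckk2026}
Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026).
Sharp high-dimensional Gaussian approximations over rectangles without
covariance restrictions. arXiv:2611.21474.

\bibitem[Derrida(1985)]{derrida1985}
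Derrida, B. (1985).
A generalization of the random energy model which includes correlations between
energies. \emph{Journal de Physique Lettres}, 46(9):401--407.

\bibitem[Gurel-Gurevich et~al.(2014)]{gpz2014}
Gurel-Gurevich, O., Peres, Y., and Zeitouni, O. (2014).
Localization for controlled random walks and martingales.
\emph{Electronic Communications in Probability}, 19.

\bibitem[Nazarov(2003)]{nazarov2003}
Nazarov, F. (2003).
On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian
measure. In \emph{Geometric Aspects of Functional Analysis}, pages 169--187.
Springer.

\bibitem[Nourdin et~al.(2014)]{npv2014}
Nourdin, I., Peccati, G., and Viens, F.~G. (2014).
Comparison inequalities on Wiener space.
\emph{Stochastic Processes and their Applications}, 124(4):1566--1581.

\bibitem[Su and Sun(2026)]{su2026}
Su, Z.-Y. and Sun, X. (2026).
Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.

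\bibitem[Vijaykumar(2026)]{vijaykumar2026}
Vijaykumar, S. (2026).
A scale-free density bound for Gaussian maxima. arXiv:2605.29066.

\end{thebibliography}

\end{document}
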